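# A Data-rate Theorem for Self-triggered Sampling of Generic Linear Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best exponential decay rate that the choice of sampling times can give a disturbance-free linear plant under a fixed sample-and-hold gain. Inter-sampling times lie in a given compact interval. Both the average sampling frequency and the bit rate carried by the sampling times are limited. We assume a Lie rank condition, which holds generically and for every controllable and observable single-input loop with a stabilizing gain. The optimum is expressed through the eigenvalues of finite sampling patterns and one integer $d$. The formula covers time-triggered sampling, ideal self-triggered sampling, and every information rate in between. Its upper bound applies to all mechanisms that use the exact state or tolerate every quantization error within a known bound. Every smaller decay rate is attained with a sufficiently fine finite-level quantizer and clock. If $d$ equals the state dimension and some admissible transition matrix is singular, then a state-independent pattern makes the unquantized loop deadbeat. The overshoot and the number of quantization levels are not optimized.

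**Index Terms.** Data-rate theorem, networked control systems, quantized control, self-triggered control.

## I. Introduction

This note asks how much a feedback loop gains when its sampling times depend on the state, and how much information this gain requires. The feedback gain is given in advance, as in most work on self-triggered control. What we design is the rule that chooses the sampling times.

When the controller can be designed freely, the information needed for stabilization is well understood. The minimal bit rate is determined by the open-loop eigenvalues and the required decay rate [2], [3]. Related bounds are available for event-triggered transmission [4], where the transmission times can themselves inform the controller about the state [5]. These results do not say what sampling times can accomplish under a prescribed gain.

For a prescribed gain, the standard mechanisms wait until a Lyapunov inequality is about to fail [6], [7]. Gleizer, Madnani, and Mazo [8] improved the average inter-sampling time by sampling earlier than such a deadline, and bounded the optimum within that class by finite abstractions. It is also known that two destabilizing sampling periods can form a stabilizing sequence [9], which motivates searching over sequences [10]. In a different setting, with the controller free, state-dependent scheduling cannot improve on the optimal periodic $\ell_2$ gain at a lower transmission rate [11]. To our knowledge, no exact trade-off between decay rate, sampling frequency, and timing information has been obtained for a fixed gain.

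The question comes from the architecture of Wakaiki [1], developed further in [12], [13]. There the triggering mechanism is separated from the sensors. It receives quantized data and returns its decisions over a finite-rate link, so the information in the sampling times is itself a limited resource. These papers give sufficient conditions for particular mechanisms.

Our main result gives the optimum. Suppose that the plant has no disturbances, that inter-sampling times lie in $[\tau_{\min},\tau_{\max}]$, and that the rank condition of Assumption 2.1 holds. For sampling frequency at most $f>1/\tau_{\max}$ and timing information at most $R$ bits per unit time, the supremum of the achievable base-2 decay rates is

$$
\sup_w\ \min\left\{-\lambda_d(w),\ \frac{R-\lambda_1(w)-\dots-\lambda_d(w)}{d}\right\}.
$$

Here $w$ runs over finite sampling patterns of frequency at most $f$, the numbers $\lambda_1(w)\ge\dots\ge\lambda_n(w)$ are their growth exponents, and $d$ counts the leading modes that sampling can interchange. Quantized strategies are required to tolerate all errors within the quantizer's bound, as the strategy of [1] does. The result has the following features.

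- The upper bound holds even for mechanisms with exact measurements and unlimited memory. It is approached with finite-level quantizers, a digital clock, and a finite list of patterns.
- One bit per unit time improves the decay rate by at most $1/d$, and equality can hold over a whole interval of rates. If $d=1$, state information gives no improvement.
- If $d=n$, the time-triggered optimum is determined by a scalar determinant. If this determinant vanishes at an admissible period, a fixed pattern drives every state of the unquantized loop to zero.

The proof has to overcome two difficulties. The first is that a pattern may contract a direction that the state can never reach. We show that the first $d$ modes of a pattern can be permuted at will, while an open set of initial states cannot exploit the others. The second is that the rate needed to keep the state on one mode is generally larger than the volume bound. We close this gap by alternating between following the $d$th mode and cycling the first $d$ modes, which needs no information.

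Several ingredients have precedents. Optimal growth rates with exact state information are studied through control sets on projective space in [14], [15]. For finite sets of matrices, lower bounds on the stabilizability radius appear in [16], [17], and our volume count is of the type used in [17]. Equalizing exponents by interchanging directions is the mechanism of Bochi and Morris [18], whose formula for the perturbed lower spectral radius is the closest antecedent of our case $R=0$. Lemmas 3.2, 3.4, and 3.5 are concrete versions of facts on semigroups with interior [19], and Lemma 3.6 is in the spirit of [20]. Coding along a periodic orbit is standard in invariance entropy [21]. We prove all the versions that we use.

Section II formulates the problem, and Section III proves the formula and its consequences. Section IV works out two examples, and Section V concludes. Two auxiliary proofs are in the Appendix.

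*Notation.* We write $\log$ for $\log_2$, with $\log 0=-\infty$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\#W$ is the cardinality of a set $W$. The eigenvalues $\mu_i(X)$ and singular values $\sigma_i(X)$ of $X\in\mathbb R^{n\times n}$ are listed with multiplicity in order of non-increasing modulus. The $j$th exterior power $\wedge^jX$ has norm $\sigma_1(X)\cdots\sigma_j(X)$, and its eigenvalues are the products $\mu_{i_1}(X)\cdots\mu_{i_j}(X)$ with $i_1<\dots<i_j$.

## II. Networked control system

### A. Plant and controller

Consider

$$
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kq_\ell\quad(t_\ell\le t<t_{\ell+1}),
\tag{1}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $t_0=0$, and $q_\ell$ is a measurement of $x(t_\ell)$. A bound $E_0>0$ with $\|x(0)\|_\infty\le E_0$ is known. Each inter-sampling time $t_{\ell+1}-t_\ell$ belongs to
$$\mathcal T=[\tau_{\min},\tau_{\max}],\qquad 0<\tau_{\min}<\tau_{\max}<\infty.$$
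Put $A_{\rm cl}=A+BK$ and
$$G(\tau)=\int_0^\tau e^{As}\,ds\,BK,\qquad M(\tau)=e^{A\tau}+G(\tau).$$
Between samples,

$$
x(t_\ell+s)=M(s)x(t_\ell)+G(s)\big(q_\ell-x(t_\ell)\big).
\tag{2}
$$

The function $M$ is analytic and $M(0)=I$, so the zeros of $\det M$ are isolated. Away from them, define $Z(\tau)=M'(\tau)M(\tau)^{-1}$.

**Assumption 2.1.** The matrices $Z(\tau)$, for $\tau$ near $0$, generate $\mathbb R^{n\times n}$ as a Lie algebra.

The next proposition, proved in the Appendix, shows that this assumption is mild.

**Proposition 2.2.** *Assumption 2.1 holds if $m=1$, $(A,B)$ is controllable, $(K,A)$ is observable, and $A_{\rm cl}$ is invertible. For every $m$, it holds for all $(A,B,K)$ outside a proper algebraic set.*

A *pattern* is a nonempty finite sequence $w=(\tau_1,\dots,\tau_L)$ in $\mathcal T$. Its length is $L(w)=L$ and its duration is $T(w)=\sum_j\tau_j$. We set
$$M_w=M(\tau_L)\cdots M(\tau_1),\qquad \lambda_i(w)=\frac{\log|\mu_i(M_w)|}{T(w)}.$$
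The exponents $\lambda_i(w)\in[-\infty,\infty)$ depend continuously on $w$ and do not change when $w$ is repeated.

### B. Encoding and decoding scheme

We use the quantizer of [1]. Given a bound $E_\ell\ge\|x(t_\ell)\|_\infty$, each coordinate is quantized separately by dividing $[-E_\ell,E_\ell]$ into $N$ equal cells. Decoding to the midpoint gives

$$
\|q_\ell-x(t_\ell)\|_\infty\le E_\ell/N.
\tag{3}
$$

We require a design to work for every $q_\ell$ satisfying (3). This excludes the deliberate use of rounding errors to alter the prescribed feedback law. We also allow $N=\infty$, which means $q_\ell=x(t_\ell)$.

### C. Self-triggering mechanisms and their performance

A *strategy* consists of a number $N$ and a rule that computes $t_{\ell+1}-t_\ell\in\mathcal T$ and $E_{\ell+1}>0$ from $E_0,q_0,\dots,q_\ell$. No regularity is imposed on this rule. A *run* is a resulting trajectory with $\|x(0)\|_\infty\le E_0$ and measurements satisfying (3). If $N<\infty$, we require $\|x(t_\ell)\|_\infty\le E_\ell$ on every run.

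Since (1) has no disturbances, every deterministic event-triggering rule with exact measurements and inter-event times in $\mathcal T$ defines a strategy with $N=\infty$.

For $t>0$, follow a run up to its first sampling time that is at least $t$, and record its inter-sampling times. Let $W(t)$ be the set of patterns obtained from all runs.

**Definition 2.3.** A strategy *achieves decay rate* $\alpha\in\mathbb R$ if, for some $\Omega$, all runs satisfy
$$\|x(t)\|_\infty\le\Omega E_02^{-\alpha t}\qquad(t\ge0).$$
Its *sampling frequency* and *information rate* are, respectively,
$$\limsup_{t\to\infty}\frac1t\max_{w\in W(t)}L(w),\qquad \limsup_{t\to\infty}\frac1t\log\#W(t).$$
We denote by $\alpha^*(f,R)$ the supremum of the decay rates achieved by strategies with sampling frequency at most $f$ and information rate at most $R$.

If the sampling times are determined by messages sent over a link of bit rate $R$, then the information rate is at most $R$. This applies both to the link into the mechanism and to the link from the mechanism to the sensors. A time-triggered schedule has information rate $0$, and $R=\infty$ imposes no constraint.

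## III. Optimal self-triggered stabilization

Assumption 2.1 is in force throughout this section. We first find out how patterns can move the state. We then turn finite lists of patterns into quantized strategies, and finally compute $\alpha^*(f,R)$.

### A. Steering by sampling patterns

Call $w$ *regular* if $M_w$ is invertible and the derivatives $\partial M_w/\partial\tau_j$, taken over the entries $\tau_j$ in the interior of $\mathcal T$, span $\mathbb R^{n\times n}$. Let
$$\mathcal S=\{M_w: w\text{ is regular}\}.$$
The following facts are proved in the Appendix.

**Lemma 3.1.**

*(a) If $w$ is regular, then the matrices of the regular patterns in any neighborhood of $w$ in $\mathcal T^{L(w)}$ fill a neighborhood of $M_w$. Concatenating a regular pattern with a pattern whose matrix is invertible gives a regular pattern. In particular, $\mathcal S$ is open and closed under multiplication.*

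*(b) For all sufficiently large $L$, the regular patterns are dense in $\mathcal T^L$.*

*(c) Every $X\in\mathcal S$ is a limit of matrices $X'\in\mathcal S$ such that $|\mu_i(X')|=|\mu_i(X)|$ for all $i$ and some power of $X'$ is diagonalizable over $\mathbb R$ with positive eigenvalues.*

Call an invertible matrix *simple* if its eigenvalues have distinct moduli. Its eigenlines are real, and we number them in order of decreasing modulus. By Lemma 3.1, $\mathcal S$ contains a simple matrix with positive eigenvalues.

**Lemma 3.2.** *If $H,\tilde H\in\mathcal S$ are simple, then some element of $\mathcal S$ maps the $i$th eigenline of $H$ onto the $i$th eigenline of $\tilde H$ for every $i$.*

*Proof.* Write $H=Q\Lambda Q^{-1}$ and $\tilde H=\tilde Q\tilde\Lambda\tilde Q^{-1}$ with ordered diagonal matrices $\Lambda,\tilde\Lambda$. Since $\mathcal S$ is open, it contains a matrix $Y$ for which all leading principal minors of $\tilde Q^{-1}YQ$ are nonzero. Hence $\tilde Q^{-1}YQ=VDU$, where $V$ is unit lower triangular, $D$ is diagonal, and $U$ is unit upper triangular.

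The ordering of the eigenvalues gives
$$V_k:=\tilde\Lambda^kV\tilde\Lambda^{-k}\to I,\qquad U_k:=\Lambda^{-k}U\Lambda^k\to I.$$
Thus $\tilde H_k=\tilde Q\tilde\Lambda V_k^{-1}\tilde Q^{-1}$ and $H_k=QU_k^{-1}\Lambda Q^{-1}$ belong to $\mathcal S$ for large $k$. The required element is
$$\tilde H_k\tilde H^kYH^kH_k=\tilde Q\,\tilde\Lambda^{k+1}D\Lambda^{k+1}Q^{-1}.\qquad\blacksquare$$

**Definition 3.3.** An integer $j\in\{1,\dots,n-1\}$ is a *rotation index* if, for some pattern $w$, the eigenvalues $\mu_j(M_w)$ and $\mu_{j+1}(M_w)$ form a non-real conjugate pair and no other eigenvalue has the same modulus. We let $d$ be the smallest integer in $\{1,\dots,n\}$ that is not a rotation index.

For example, if $n=2$, then $d=2$ exactly when some $M_w$ has non-real eigenvalues.

**Lemma 3.4.**

*(a) If $d<n$, then $|\mu_d(X)|>|\mu_{d+1}(X)|$ for all $X\in\mathcal S$.*

*(b) For every simple $H\in\mathcal S$, some $S\in\mathcal S$ permutes the first $d$ eigenlines of $H$ in a single cycle and preserves each remaining eigenline.*

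*Proof.* Suppose that $|\mu_j(X)|=|\mu_{j+1}(X)|$ for some $X\in\mathcal S$. By Lemma 3.1(c) and a further small perturbation, $\mathcal S$ contains a matrix $Y$ that is diagonal in some basis, with entries
$$\beta_1>\dots>\beta_j=\beta_{j+1}>\dots>\beta_n>0.$$
In this basis, let $P_\vartheta$ be the rotation by $\vartheta$ of coordinates $j,j+1$. It commutes with $Y$, and $YP_{\pi/(2k)}\in\mathcal S$ for large $k$. Hence $j$ is a rotation index. This proves (a).

In the same situation, $(YP_{\pi/(2k)})^k=Y^kP_{\pi/2}\in\mathcal S$ interchanges axes $j,j+1$ and preserves the others. These axes are the ordered eigenlines of the simple element of $\mathcal S$ obtained by slightly increasing $\beta_j$. Applying Lemma 3.2 twice, we obtain an element of $\mathcal S$ that performs the same interchange on the eigenlines of $H$.

Now let $j<d$, and take $w$ as in Definition 3.3. Infinitely many powers of a non-real number are non-real, so arbitrarily long repetitions of $w$ have the same defining property. This property is open. By Lemma 3.1(b), it holds for a regular pattern, and the preceding construction applies. The product of the interchanges for $j=1,\dots,d-1$ is a $d$-cycle. If $d=1$, take $S=H$. $\blacksquare$

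For $X\in\mathcal S$, let $F(X)$ be the real invariant subspace belonging to $\mu_{d+1}(X),\dots,\mu_n(X)$, with $F(X)=\{0\}$ if $d=n$. By Lemma 3.4(a), it has dimension $n-d$ and depends continuously on $X$. Moreover, $F(X^k)=F(X)$. The next lemma shows that some states avoid all these subspaces.

**Lemma 3.5.** *Let $H\in\mathcal S$ be simple with positive eigenvalues, and let $\Delta(X)$ be the leading $d\times d$ minor of $X$ in an ordered eigenbasis $e_1,\dots,e_n$ of $H$. Then $\Delta$ does not vanish on $\mathcal S$. Moreover, the nonempty open set $\mathcal U=\{Ye_1:Y\in\mathcal S\}$ is disjoint from $F(X)$ for every $X\in\mathcal S$.*

*Proof.* Both claims are clear if $d=n$, so let $d<n$. By Lemma 3.4(a), the function $p(X)=\mu_1(X)\cdots\mu_d(X)$ is real, nonzero, and continuous on $\mathcal S$. It is the eigenvalue of largest modulus of $\wedge^dX$.

Suppose that $\Delta$ vanishes at a point of $\mathcal S$. A determinant takes both signs near any singular matrix. Hence some ball contained in $\mathcal S$ has points $Y_\pm$ with $\Delta(Y_+)>0>\Delta(Y_-)$. Since the ball is connected, $p(H^kY_+)$ and $p(H^kY_-)$ have the same sign for every $k$.

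On the other hand, $p(H)^{-k}\wedge^dH^k$ converges to the coordinate projection onto $e_1\wedge\dots\wedge e_d$. Thus $p(H)^{-k}\wedge^d(H^kY_\pm)$ converges to a rank-one map with trace $\Delta(Y_\pm)$. It follows that
$$p(H^kY_\pm)/p(H)^k\to\Delta(Y_\pm),$$
which is a contradiction.

Next suppose that $Ye_1\in F(X)$ with $X,Y\in\mathcal S$ and $X$ simple. By Lemma 3.2, some $Y'\in\mathcal S$ maps $F(X)$ onto $\operatorname{span}\{e_{d+1},\dots,e_n\}$. Then $\Delta(Y'Y)=0$, which we have excluded.

Finally, the condition $F(X)\cap\mathcal U\ne\emptyset$ is preserved by powers and by small perturbations of $X$. By Lemma 3.1(c), these operations turn any $X\in\mathcal S$ into a simple element. $\blacksquare$

The last lemma lets us pass from singular values to eigenvalues by appending a pattern of bounded length.

**Lemma 3.6.** *There are a finite set $\mathcal V$ of regular patterns and a constant $c$ with the following property. For every invertible $X$, there is $v\in\mathcal V$ such that $Y=M_vX$ satisfies*

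$$
\sigma_1(Y)\cdots\sigma_{d-1}(Y)\le c\,|\mu_1(Y)\cdots\mu_{d-1}(Y)|.
\tag{4}
$$

*Proof.* For $d=1$ both products are empty. Let $j=d-1\ge1$. Every matrix unit on $\wedge^j\mathbb R^n$ equals $\wedge^jP$ for a matrix $P$ that sends $j$ basis vectors to $j$ basis vectors and annihilates the rest. Hence, for every nonzero linear map $\Xi$ on $\wedge^j\mathbb R^n$, the polynomial $P\mapsto\operatorname{tr}((\wedge^jP)\Xi)$ is nonzero. It therefore does not vanish identically on the open set $\mathcal S$.

Compactness of $\{\Xi:\|\Xi\|=1\}$ gives a finite set $\mathcal V$ and $c_0>0$ such that
$$\max_{v\in\mathcal V}|\operatorname{tr}((\wedge^jM_v)\Xi)|\ge c_0\|\Xi\|\qquad\text{for all }\Xi.$$
Take $\Xi=\wedge^jX$ and a maximizing $v$. Then
$$\|\wedge^jY\|\le\frac{\|\wedge^jM_v\|}{c_0}|\operatorname{tr}\wedge^jY|\le\frac{\|\wedge^jM_v\|}{c_0}\binom nj|\mu_1(Y)\cdots\mu_j(Y)|.\qquad\blacksquare$$

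### B. Generating sampling times and state bounds

A finite set $\mathcal W$ of patterns is a *codebook for* $(\alpha,f,R)$ if it has the following properties.

- **(C1)** For each $x\in\mathbb R^n$, some $w\in\mathcal W$ satisfies $\|M_wx\|_\infty\le\frac12 2^{-\alpha T(w)}\|x\|_\infty$.
- **(C2)** $L(w)<fT(w)$ for all $w\in\mathcal W$.
- **(C3)** Either $\#\mathcal W=1$, or $\log\#\mathcal W<RT(w)$ for all $w\in\mathcal W$.

**Lemma 3.7.** *Suppose that a codebook for $(\alpha,f,R)$ exists. For every sufficiently small $h>0$ and every sufficiently large $N$, there is a strategy with inter-sampling times in $\mathcal T\cap h\mathbb N$ that achieves decay rate $\alpha$, with sampling frequency at most $f$ and information rate at most $R$.*

*Proof.* Round all entries of the codebook to nearest points of $\mathcal T\cap h\mathbb N$. For small $h$, conditions (C2) and (C3) persist, and (C1) holds with $2/3$ in place of $1/2$.

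By (2), there is $c\ge1$ with the following property. If a pattern $w\in\mathcal W$ is executed from a state $\xi$ with measurement errors of maximum norm at most $\epsilon$, then $\|x\|_\infty\le c\max\{\|\xi\|_\infty,\epsilon\}$ throughout, and the final state is within $c\epsilon$ of $M_w\xi$. In particular, $\|M_w\|_\infty\le c$.

The strategy works in blocks. A block starts with a bound $E\ge\|\xi\|_\infty$ on the current state $\xi$, and initially $E=E_0$.

- *Step 1.* Quantize $\xi$ with range $E$. Select a pattern $w$ that satisfies the rounded version of (C1) at the quantized value $q$, and send its index to the sensors and decoders.
- *Step 2.* Execute $w$, using range $cE$ at the intermediate samples.
- *Step 3.* Start the next block with the bound $2^{-\alpha T(w)}E$.

For $N\ge c$, all errors in the block are at most $cE/N\le E$. Hence $\|x\|_\infty\le cE$, and no quantizer saturates. The maximum norm of the final state is at most
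$$\|M_wq\|_\infty+\frac{cE}{N}+\frac{c^2E}{N}\le\frac23\Big(1+\frac1N\Big)2^{-\alpha T(w)}E+\frac{2c^2E}{N}.$$
For large $N$, this is at most $2^{-\alpha T(w)}E$ for every $w\in\mathcal W$. By induction, a block starting at time $t$ has the valid bound $E_02^{-\alpha t}$. Since block durations are bounded, the decay rate $\alpha$ is achieved.

Condition (C2) bounds the sampling frequency. With $T_-=\min_{w\in\mathcal W}T(w)$, we have $\#W(t)\le(\#\mathcal W)^{t/T_-+1}$, so (C3) bounds the information rate. $\blacksquare$

### C. The optimal decay rate

**Theorem 3.8.** *Suppose that Assumption 2.1 holds. For all $f>1/\tau_{\max}$ and $R\in[0,\infty]$,*

$$
\alpha^*(f,R)=\sup_{w:\ L(w)\le fT(w)}\ \min\left\{-\lambda_d(w),\ \frac1d\Big(R-\sum_{i=1}^d\lambda_i(w)\Big)\right\},
\tag{5}
$$

*where the value $+\infty$ is allowed. For every $\alpha<\alpha^*(f,R)$, there is a codebook for $(\alpha,f,R)$, so $\alpha$ is achieved with finite $N$ and a digital clock. If $R=0$, this codebook consists of one pattern.*

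An equivalent statement resembles the classical data-rate theorem. A decay rate larger than $\alpha$ is achievable if and only if some pattern with $L(w)\le fT(w)$ satisfies

$$
\lambda_d(w)<-\alpha,\qquad \sum_{i=1}^d\big(\lambda_i(w)+\alpha\big)<R.
\tag{6}
$$

The first inequality says that a reachable mode decays fast enough. The second says that the timing information compensates for the volume growth of the first $d$ modes. Unlike in the classical theorem, the exponents belong to the sampled closed loop, and negative terms are kept in the sum. By Lemma 3.7, (5) is also the limit, as $h\to0$, of the optimum for the discretized model in [1, Remark 2.4] with inter-sampling times restricted to $\mathcal T$.

*Proof of Theorem 3.8.* We prove the two inequalities separately.

**Part 1: upper bound.** Suppose that a strategy achieves decay rate $\alpha$ with sampling frequency at most $f$ and information rate at most $R$. We use only the runs with $q_\ell=x(t_\ell)$.

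By Lemma 3.5 and scaling, there are $\rho>0$ and a closed ball $\mathcal B\subset\{x:\|x\|_\infty\le E_0\}$ of radius $\rho$ such that

$$
\operatorname{dist}(x,F(Y))\ge\rho\qquad(x\in\mathcal B,\ Y\in\mathcal S).
\tag{7}
$$

Choose $\bar\tau\in\mathcal T$ with $f\bar\tau>1$ and $M(\bar\tau)$ invertible. Fix $\epsilon\in(0,1)$, and let $t$ be sufficiently large. Below, $c$ denotes positive constants independent of $\epsilon$ and $t$.

Every $w\in W(t)$ satisfies $t\le T(w)\le t+\tau_{\max}$ and $L(w)\le(f+\epsilon)t$. The closed sets
$$\mathcal B_w=\{x\in\mathcal B:\|M_wx\|\le c2^{-\alpha t}\},\qquad w\in W(t),$$
cover $\mathcal B$. If $R<\infty$, we can therefore choose $w$ with

$$
\operatorname{vol}\mathcal B_w\ge2^{-(R+\epsilon)t}\operatorname{vol}\mathcal B.
\tag{8}
$$

If $R=\infty$, choose any $w$ with $\mathcal B_w\neq\emptyset$.

We modify $w$ in three steps. First, perturb it so that its matrix becomes invertible, changing the matrix by at most $2^{-\alpha t}$ and the duration by at most $1$. Second, append $\lceil2\epsilon t/(f\bar\tau-1)\rceil$ copies of $\bar\tau$. Third, append the pattern $v\in\mathcal V$ supplied by Lemma 3.6.

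The resulting pattern $w'$ is regular, and $Y=M_{w'}$ satisfies (4). For large $t$,

$$
fT(w')-L(w')\ge\epsilon t-c>0,\qquad |T(w')-t|\le c\epsilon t,
\tag{9}
$$

and

$$
\|Yx\|\le r:=2^{(-\alpha+c\epsilon)t}\qquad(x\in\mathcal B_w).
\tag{10}
$$

Let $P$ be the orthogonal projection onto $F(Y)^\perp$, and let $\bar Y$ be the restriction of $PY$ to this $d$-dimensional space. Invariance of $F(Y)$ gives $PY=\bar YP$. The eigenvalues of $\bar Y$ are $\mu_1(Y),\dots,\mu_d(Y)$, and $\sigma_i(\bar Y)\le\sigma_i(Y)$.

For $x\in\mathcal B_w$, (7) and (10) give $\|Px\|\ge\rho$ and $\|\bar YPx\|\le r$. Hence $\sigma_d(\bar Y)\le r/\rho$. By (4),
$$|\mu_1(Y)\cdots\mu_d(Y)|=\prod_{i=1}^d\sigma_i(\bar Y)\le c\,r\,|\mu_1(Y)\cdots\mu_{d-1}(Y)|,$$
and so

$$
|\mu_d(Y)|\le cr.
\tag{11}
$$

The inclusion $\mathcal B_w\subset\{x\in\mathcal B:\|\bar YPx\|\le r\}$ also gives $\operatorname{vol}\mathcal B_w\le cr^d/|\det\bar Y|$. If $R<\infty$, it follows from (8) that

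$$
|\mu_1(Y)\cdots\mu_d(Y)|\le c\,r^d\,2^{(R+\epsilon)t}.
\tag{12}
$$

Take logarithms in (11) and (12), divide by $T(w')$, and use (9). For large $t$, both terms of the minimum in (5), evaluated at $w'$, are at least $\alpha-c\epsilon$. When $R=\infty$, the second term is infinite and (12) is not needed. By (9), $w'$ is allowed in the supremum. Letting $\epsilon\to0$ proves the upper bound.

**Part 2: construction of a codebook.** Let $\alpha$ be smaller than the right-hand side of (5). Choose $w$ satisfying (6) and $L(w)\le fT(w)$. If equality holds here, some entry is smaller than $\tau_{\max}$ and can be increased slightly. We may thus assume $L(w)<fT(w)$.

These strict inequalities survive repetition and small perturbations. By Lemma 3.1, we may also assume that $w$ is regular and $H=M_w$ is simple. We use an ordered eigenbasis $e_1,\dots,e_n$ of $H$ as coordinates, which affects norm estimates only by constant factors. Write
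$$T=T(w),\qquad\lambda_i=\lambda_i(w),\qquad\bar\lambda=\frac1d\sum_{i=1}^d\lambda_i.$$

*Choice of a proportion.* If $\alpha<-\bar\lambda$, set $\theta=0$. This is always the case when $R=0$. Otherwise, (6) gives $0\le\alpha+\bar\lambda<\min\{\bar\lambda-\lambda_d,R/d\}$. We then take $\theta\in(0,1)$ slightly larger than $(\alpha+\bar\lambda)/(\bar\lambda-\lambda_d)$, so that

$$
\theta d(\bar\lambda-\lambda_d)<R.
\tag{13}
$$

In both cases,
$$\beta:=-\theta\lambda_d-(1-\theta)\bar\lambda>\alpha.$$

*The common part of the patterns.* Let $S$ be given by Lemma 3.4(b). For a large integer $k$, put
$$a=\lceil\theta k\rceil,\qquad b=\lceil(1-\theta)k/d\rceil,\qquad D=H^a(SH^b)^d.$$
From now on, constants and $O(1)$ terms are independent of $k$. The matrix $D$ is diagonal. In the product $(SH^b)^d$, each of the first $d$ axes occupies each of the first $d$ positions exactly once. Consequently,
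$$
\log|D_{ii}|=\begin{cases}kT\big(\theta\lambda_i+(1-\theta)\bar\lambda\big)+O(1),&i\le d,\\ kT\lambda_i+O(1),&i>d.\end{cases}
$$
For $i<d$, define $\delta_i=2^{-kT\theta(\lambda_i-\lambda_d)}\le1$. Since $\lambda_i<\lambda_d\le\bar\lambda$ for $i>d$, we obtain

$$
\delta_i|D_{ii}|\le c2^{-\beta kT}\quad(i<d),\qquad |D_{ii}|\le c2^{-\beta kT}\quad(i\ge d).
\tag{14}
$$

The pattern realizing $D$ has duration $kT+O(1)$ and length $kL(w)+O(1)$. If $\theta=0$, then $\|D\|\le c2^{-\beta kT}$, and this pattern alone is a codebook for large $k$. Assume henceforth that $\theta>0$.

*Coarse steering.* By Lemma 3.1(a), there is $\eta\in(0,1)$ such that $H(I-ye_d^\top)$ is the matrix of a pattern of length $L(w)$ whenever $\|y\|_\infty\le\eta$. Consider the open cone
$$\mathcal C=\{z:|z_i|<\eta|z_d|\text{ for all }i\ne d\}.$$
Every $x\ne0$ is mapped into $\mathcal C$ by some element of $\mathcal S$. Indeed, since $\mathcal S$ is open, some element gives $x$ a nonzero first coordinate. A high power of $H$ then brings its direction close to the first axis, and a power of $S$ maps that axis to the $d$th.

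By compactness of the unit sphere, a finite set $\mathcal Y\subset\mathcal S$ suffices for all $x\ne0$. This set does not depend on $k$, and we fix one pattern for each of its elements.

*Fine steering.* Given $x\ne0$, choose $Y\in\mathcal Y$ with $z=Yx\in\mathcal C$. For $i<d$, let $y_i$ be $z_i/z_d$ rounded toward zero to a multiple of $\delta_i$. Set $y_i=0$ for $i\ge d$. Then $\|y\|_\infty\le\eta$, and $z'=(I-ye_d^\top)z$ satisfies
$$|z_i'|\le\delta_i|z_d|\quad(i<d),\qquad|z_i'|\le|z_d|\quad(i\ge d).$$
Since $H$ is diagonal, (14) yields

$$
\|DH(I-ye_d^\top)Yx\|\le c2^{-\beta kT}\|x\|.
\tag{15}
$$

Let $\mathcal W$ contain, for each possible pair $(Y,y)$, the concatenated pattern that realizes the matrix in (15). All these patterns have duration $kT+O(1)$ and length $kL(w)+O(1)$, and
$$\#\mathcal W\le\#\mathcal Y\prod_{i<d}\frac3{\delta_i}\le c\,2^{kT\theta d(\bar\lambda-\lambda_d)}.$$
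For large $k$, (C1) follows from (15) and $\beta>\alpha$, (C2) follows from $L(w)<fT$, and (C3) follows from (13). Lemma 3.7 completes the proof. $\blacksquare$

### D. Consequences for the design of triggering mechanisms

The first corollary compares self-triggered and time-triggered sampling.

**Corollary 3.9.** *Suppose that Assumption 2.1 holds and $f>1/\tau_{\max}$.*

*(a) For all $R$, we have $\alpha^*(f,0)\le\alpha^*(f,R)\le\alpha^*(f,0)+R/d$. If $d=1$, then $\alpha^*(f,R)=\alpha^*(f,0)$.*

*(b) If $\alpha^*(f,0)$ is finite and $w$ attains the supremum in (5) for $R=0$, then*
$$\alpha^*(f,R)=\alpha^*(f,0)+\frac Rd\qquad\text{for }0\le R\le\sum_{i=1}^d\big(\lambda_i(w)-\lambda_d(w)\big).$$

*(c) If $\det M$ has no zero in $\mathcal T$, then $\alpha^*(f,R)=\alpha^*(f,\infty)<\infty$ whenever*
$$R\ge(d-1)\max_{\tau\in\mathcal T}\frac1\tau\log\big(\|M(\tau)\|\,\|M(\tau)^{-1}\|\big).$$

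*(d) If $\det M$ has no zero in $\mathcal T$ and $d=n$, then*
$$\alpha^*(f,0)=-\frac1n\min_{\tau\in\mathcal T,\ \tau\ge1/f}\frac{\check\phi(\tau)}{\tau},$$
*where $\check\phi$ is the lower convex envelope of $\phi=\log|\det M|$ on $\mathcal T$.*

*Proof.* The second term of the minimum in (5) is no larger than the first exactly when $R\le\sum_{i\le d}(\lambda_i(w)-\lambda_d(w))$. This holds for $R=0$, and the sum is zero for $d=1$. Statements (a) and (b) follow.

For (c), the same sum is at most $(d-1)(\lambda_1(w)-\lambda_n(w))$. Submultiplicativity of the norms of $M_w$ and $M_w^{-1}$ bounds this by the stated constant, and also bounds $-\lambda_d(w)$ uniformly.

For (d), a pattern with mean entry $\tau$ satisfies $\sum_{i\le n}\lambda_i(w)=\sum_j\phi(\tau_j)/T(w)\ge\check\phi(\tau)/\tau$ by Jensen's inequality. Conversely, $(\tau,\check\phi(\tau))$ is a convex combination of two points on the graph of $\phi$. For $\tau>1/f$, rational approximations of the weights give admissible patterns that approach equality. Continuity of $\check\phi$ covers $\tau=1/f$. $\blacksquare$

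If the determinant does vanish, timing information may be unnecessary for a different reason.

**Corollary 3.10.** *Suppose that Assumption 2.1 holds, $d=n$, and $\det M(\tau_0)=0$ for some $\tau_0\in\mathcal T$.*

*(a) There is a pattern $w_0$ with $M_{w_0}=0$. Hence $\alpha^*(f,0)=\infty$ for every $f>1/\tau_{\max}$.*

*(b) Fix $\alpha>0$, and allow one interval longer than $\tau_{\max}$ after each execution of $w_0$. For all large $N$, a periodic time-triggered schedule achieves decay rate $\alpha$ with sampling frequency $O(1/\log N)$ and with $\Omega$ independent of $N$.*

*Proof.* (a) The matrix $S$ of Lemma 3.4(b) permutes all $n$ axes in one cycle, so $S^n\in\mathcal S$ is a nonzero multiple of $I$. The nonzero multiples of elements of $\mathcal S$ thus form a semigroup that contains a neighborhood of $I$. It therefore contains the connected group of matrices with positive determinant. In particular, every nonzero vector is mapped into $\ker M(\tau_0)$ by some element of $\mathcal S$.

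If $M_w\ne0$, apply this to a nonzero vector in the range of $M_w$. We obtain $Y\in\mathcal S$ with $\operatorname{rank}(M(\tau_0)YM_w)<\operatorname{rank}M_w$. At most $n$ such steps produce $w_0$. Appending copies of $\tau_{\max}$ makes it admissible in (5).

(b) Start from a bound $E$, and execute $w_0$ as in Lemma 3.7. At its end, the state and the next quantization error are $O(E/N)$. Choose $\gamma>0$ with $\|M(s)\|+\|G(s)\|=O(2^{\gamma s})$. By (2), after holding the input for a further time $s$, we have $\|x\|_\infty\le c2^{\gamma s}E/N$. This is at most $2^{-\alpha(T(w_0)+s)}E$ for
$$0\le s\le s_N:=\frac{\log N-c'}{\alpha+\gamma},$$
where $c$ and $c'$ do not depend on $N$. Repeat the schedule $(w_0,s_N)$, multiplying the bound by $2^{-\alpha(T(w_0)+s_N)}$ after each period. Its sampling frequency is at most $(L(w_0)+1)/s_N$. $\blacksquare$

In (b), each sample contains $n\log N$ bits, so the bit rate from the sensors stays bounded while the sampling frequency tends to zero.

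The hypotheses of Corollary 3.10 can be verified in any dimension by the following test. It is aimed at loops in which periodic sampling loses stability through an eigenvalue at $-1$.

**Proposition 3.11.** *Suppose that $m=1$ and Assumption 2.1 holds. Let $\tau_1,\tau_2\in\mathcal T$ satisfy the following conditions.*

1. *$M(\tau_1)$ has no eigenvalue in $(-\infty,0]$.*
2. *$\mu_1(M(\tau_2))$ is negative, and $M(\tau_2)$ has no other eigenvalue in $(-\infty,0]$.*
3. *In each of the two matrices, eigenvalues of equal modulus occur only as a simple non-real conjugate pair.*

*Then $d=n$, and $\det M$ vanishes between $\tau_1$ and $\tau_2$.*

*Proof.* The determinants at $\tau_1$ and $\tau_2$ have opposite signs, which gives the zero.

Suppose that $d<n$. Use the coordinates and the minor $\Delta$ of Lemma 3.5, put $e=e_1\wedge\dots\wedge e_d$, and fix an open ball $\mathcal O\subset\mathcal S$. The vectors $(\wedge^dY)e$ with $Y\in\mathcal O$ span $\wedge^d\mathbb R^n$, because a linear functional that annihilates them does so for all $Y$ by polynomiality. The same holds for the transposes. Hence, for every linear map $\Xi\ne0$ on $\wedge^d\mathbb R^n$, there are $Y,Y'\in\mathcal O$ with

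$$
e^\top(\wedge^dY')\,\Xi\,(\wedge^dY)e\ne0.
\tag{16}
$$

For $\Xi=\wedge^dM_w$, this expression equals $\Delta(Y'M_wY)$. If $M_w$ is invertible, then $Y'M_wY\in\mathcal S$. By Lemma 3.5, the expression is then nonzero, and its sign $\chi(w)$ is independent of $Y,Y'\in\mathcal O$.

Let $w_i^k$ consist of $k$ copies of $\tau_i$. Deform $w_1^k$ into $w_2^k$ one entry at a time. Since $M(\tau)$ differs from $e^{A\tau}$ by a matrix of rank at most one, $\operatorname{rank}M_w\ge n-1\ge d$ along the path. At each of the finitely many singular points, (16) applies to $\wedge^dM_w\neq0$ and shows that $\chi$ is the same on both sides. Therefore $\chi(w_1^k)=\chi(w_2^k)$ for all $k$.

Since $d$ is not a rotation index, condition 3 gives $|\mu_d|>|\mu_{d+1}|$ for both matrices $M(\tau_i)$. Let $p_i$ be the product of their first $d$ eigenvalues. Conditions 1 and 2 give $p_1>0>p_2$. The maps $p_i^{-k}\wedge^dM(\tau_i)^k$ converge to nonzero limits. Applying (16) to these limits shows that $\chi(w_1^k)$ is eventually constant, whereas $\chi(w_2^k)$ eventually alternates. This is a contradiction. $\blacksquare$

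## IV. Numerical examples

Both examples satisfy the single-input conditions of Proposition 2.2, and all values below follow from closed-form expressions.

First consider the double integrator
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-1&-\frac43\end{bmatrix},$$
with $\mathcal T=[1,2]$ and $f=2/3$. Here
$$\operatorname{tr}M(\tau)=2-\frac{4\tau}3-\frac{\tau^2}2,\qquad\det M(\tau)=\frac19+\frac12\Big(\tau-\frac43\Big)^2.$$
At $\tau=1$, the trace and determinant both equal $1/6$. The eigenvalues are non-real, so $d=2$. Since $\det(I+M(\tau))=4-8\tau/3$, no constant period $\tau\ge3/2=1/f$ gives convergence.

The derivative of $\ln\det M(\tau)-4\tau/3$ is
$$-\frac{2(\tau-3/2)(\tau-8/3)}{3\det M(\tau)}.$$
Hence $\ln\det M(\tau)\ge-\ln8+\frac43(\tau-\frac32)$ on $\mathcal T$, with equality at $\tau=3/2$. This lower bound divided by $\tau$ is increasing. Thus the minimum in Corollary 3.9(d) is attained at $\tau=3/2$, where $\check\phi=\phi$.

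The eigenvalues of $M(3/2)$ are $-1$ and $-1/8$, so its exponents are $0$ and $-2$. Corollary 3.9(b) gives
$$\alpha^*(2/3,R)=1+\frac R2\qquad(0\le R\le2).$$
At the same average frequency, uniform sampling is only marginally stable, the time-triggered optimum is $1$, and two bits per unit time double this value.

Next consider the benchmark used in [6], [8]:
$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}1&-4\end{bmatrix}.$$
With $s=e^\tau$,
$$\operatorname{tr}M(\tau)=-\frac52s^2+4s+\frac12,\qquad\det M(\tau)=\frac s2(s^2-6s+7).$$
At $\tau=\ln1.4\approx0.336$, the trace is $1.2$ and the determinant is $0.392$, so the eigenvalues are non-real. The determinant vanishes at $\tau=\ln(3-\sqrt2)\approx0.461$.

Corollary 3.10 therefore applies whenever $\mathcal T\supset[0.3,0.5]$. With this fixed gain and exact measurements, a state-independent schedule is deadbeat, and its average inter-sampling time can be arbitrarily close to $\tau_{\max}$. This is consistent with the bounds in [8], which require a Lyapunov inequality throughout the transient. For this loop, the limit on the average inter-sampling time comes from such transient requirements, not from the asymptotic decay rate.

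## V. Conclusion

For disturbance-free linear loops satisfying a generic rank condition, we have found the exact trade-off between decay rate, sampling frequency, and the information in the sampling times. The integer $d$ determines which modes sampling can exploit and how much one bit can contribute. The optimum is approached with independent scalar quantizers and a finite codebook of patterns.

In general, the formula is a supremum over patterns of unbounded length, and we do not claim a finite algorithm for evaluating it or $d$. Codebooks close to the optimum may need long patterns, fine quantizers, and large overshoots. The corresponding trade-off for a fixed $N$, a fixed clock, or a prescribed disturbance gain is not determined here.

## Appendix

### Proof of Proposition 2.2

Let $\mathfrak g$ be the Lie algebra in Assumption 2.1. Since $M'=AM+BK$, we have $Z=A+BKM^{-1}$. Thus $\mathfrak g$ contains $A_{\rm cl}$ and $BK(M(\tau)^{-1}-I)$ for all small $\tau$.

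Let $m=1$. We claim that the rows $K(M(\tau)^{-1}-I)$ span $\mathbb R^{1\times n}$. Suppose that they all annihilate $x$, and put $y(\tau)=M(\tau)^{-1}x$. Then $Ky(\tau)=Kx$, and the identity $M(\tau)y(\tau)=x$ gives
$$y(\tau)=e^{-A\tau}x-\int_0^\tau e^{-As}\,ds\,BKx.$$
Hence $0=Ky'(\tau)=-Ke^{-A\tau}A_{\rm cl}x$. Observability and invertibility of $A_{\rm cl}$ imply $x=0$, which proves the claim.

The subspace $\{b:bz^\top\in\mathfrak g\text{ for all }z\in\mathbb R^n\}$ therefore contains $B$. It is invariant under $A_{\rm cl}$, because
$$A_{\rm cl}bz^\top=[A_{\rm cl},bz^\top]+bz^\top A_{\rm cl}.$$
By controllability it equals $\mathbb R^n$, and so $\mathfrak g=\mathbb R^{n\times n}$.

For general $m$, the algebra $\mathfrak g$ is generated by the Taylor coefficients of $Z$ at $0$, which are polynomials in $(A,B,K)$. Failure of the assumption is thus an algebraic condition. It defines a proper subset, as one sees by padding a single-input example with zeros. $\blacksquare$

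### Proof of Lemma 3.1

(a) Regularity is an open condition, and the first claim is the submersion theorem applied to the interior entries. The second holds because multiplication by an invertible matrix preserves the spanning property.

(b) We use a maximal-rank argument of the kind familiar from accessibility theory [22]. Temporarily allow as entries all real $\tau$ with $M(\tau)$ invertible. Let $V(w)$ be the span of the matrices $(\partial M_w/\partial\tau_j)M_w^{-1}$. Appending an entry gives
$$V(w,\tau)=M(\tau)V(w)M(\tau)^{-1}+\mathbb RZ(\tau).$$
Choose $w$ so that $V=V(w)$ has maximal dimension. For every continuation $v$, including the empty one, maximality gives $V(w,v)=M_vVM_v^{-1}$ and
$$M(\tau)^{-1}Z(\tau)M(\tau)\in M_vVM_v^{-1}.$$

Put $V_*=\bigcap_vM_vVM_v^{-1}$. Then $M(\tau)V_*M(\tau)^{-1}\supset V_*$, and equality follows by comparing dimensions. Hence $Z(\tau)\in V_*$. Differentiating conjugation by $M(s)M(\tau)^{-1}$ at $s=\tau$ gives $[Z(\tau),V_*]\subset V_*$. By Assumption 2.1, $V_*=V=\mathbb R^{n\times n}$.

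Thus some $n^2\times n^2$ minor of the Jacobian of the analytic map $(\tau_1,\dots,\tau_L)\mapsto M(\tau_L)\cdots M(\tau_1)$ is not identically zero for $L=L(w)$. The same holds for larger $L$, since we may append zeros. This minor and the determinant of the product are both nonzero on a dense subset of the interior of $\mathcal T^L$.

(c) Put $X$ in real Jordan form, with equal real eigenvalues adjacent. Group these in pairs, leaving at most one copy of each unpaired. The matrix is block upper triangular, and each pair gives a diagonal block $\begin{bmatrix}r&b\\0&r\end{bmatrix}$. If $b=0$, multiply this block by a rotation through a small angle $\vartheta$. If $b\ne0$, replace it by
$$\begin{bmatrix}r\cos\vartheta&b\\-r^2\sin^2\vartheta/b&r\cos\vartheta\end{bmatrix}.$$
In both cases the new eigenvalues are $re^{\pm i\vartheta}$. Also change the angles of the blocks with non-real eigenvalues slightly.

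These changes can be arbitrarily small and chosen so that all eigenvalues are distinct, with arguments in $\pi\mathbb Q$. The moduli are unchanged, and the new matrix lies in $\mathcal S$ by (a). A suitable power of it is diagonalizable with positive eigenvalues. $\blacksquare$
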